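# Reciprocity of Private Constraints and the Convergence of the ADMM for Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inexact ADMM of Salehisadaghiani and Pavel for networked games with scalar actions. Each player has a private linear equality constraint, and all players agree on one multiplier. We ask for which constraints the algorithm reaches a generalized Nash equilibrium (GNE), whatever the costs, for all sufficiently large proximal penalties. The answer is given by a matrix $K$ that records how each action moves the price paid by each player. The algorithm works for all strongly monotone Lipschitz games if and only if $K$ is symmetric, positive semi-definite and has the same kernel as the stacked constraints. This condition also suffices for smooth cocoercive games on compact sets. For decoupled, strongly convex costs, irreducible $K$ and a large consensus penalty, the exact condition is the same up to positive row weights. Finally, let each player own one row of a strictly diagonally dominant system on a box. Then the algorithm works for all decoupled convex costs with Lipschitz derivatives if and only if the coefficients satisfy Kolmogorov's cycle criterion for reversibility.

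## I. Introduction

Most distributed algorithms for GNE problems assume that the coupling constraint is shared. The inexact ADMM of [1] is an exception. Player $i$ has his own constraint $A^ix=b^i$, evaluates it at his own estimate of the actions, and seeks agreement with his neighbors on a common multiplier.

The analysis in [1] imposes an algebraic assumption on the matrices $A^i$. A footnote there reports that simulations succeed without it. This raises the question studied here: *for which private constraints does the algorithm work?*

Player $i$ pays the common multiplier through his own column $A_i^i$. The multiplier, in turn, responds to $x_j$ through the sum of all players' $j$-th columns. The effect of $x_j$ on the price paid by player $i$ is therefore
$$K_{ij}={A_i^i}^T\sum_{l}A_j^l .$$
We show that the algorithm needs these effects to be reciprocal.

***Related Works.*** The multiplier update of [1] is of the dual consensus type of [3]. Without coupling constraints, an inexact ADMM is shown in [2] to converge in strongly monotone games. The fixed-step GNE algorithms for partial-decision information in [4], [5], [6] assume shared constraints and strong monotonicity. Monotone games are treated in [7], and schemes without multiplier consensus in [8], for players who observe the actions that affect them. Individual equality constraints are handled in [9] for quadratic costs, through a convex reformulation. The monotonicity of the extended pseudo-gradient assumed in [1] is known to force decoupled costs [11].

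A primal-dual method that uses different matrices in its two updates is said to have a mismatched adjoint. Sufficient conditions for convergence under strong convexity are given in [10]. We know of no earlier necessary and sufficient condition on private constraints.

Several of our tools are classical: integral action in consensus estimators [12], Rosen's weights [13], Kolmogorov's criterion [14] and Opial's argument [15]. One of our two instability mechanisms is Ziegler's destabilization of a nonconservative oscillator by damping [16]. Lemma 3 is related to the description in [17] of the matrices $K$ for which $\det(\mathrm{diag}(z)+K)$ is real stable. Our hypothesis concerns only first-order perturbations of eigenvalues, and we argue directly.

***Contributions.*** We prove that reciprocity gives global convergence of the unmodified algorithm, on every connected graph, once the proximal penalties are large (Theorem 1). The theorem covers smooth cocoercive games on compact sets, which lie outside [4], [5], [6] even when the constraint is shared.

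We then prove that reciprocity is necessary for general costs (Theorem 2). Its weighted form is necessary for decoupled costs when $K$ is irreducible (Theorem 3). The counterexamples in these two theorems have unbounded action sets. Theorem 4 gives exact conditions on compact action sets when each player owns one row of a strictly diagonally dominant system. Section VI shows that neither the footnote of [1] nor its convergence theorem holds in general.

Section II states the problem, and Section III reduces the algorithm to one equation. Sufficiency is proved in Section IV and necessity in Section V. Examples and conclusions follow in Sections VI and VII.

## II. Problem Statement

Let $V=\{1,\dots,N\}$, $N\ge2$, be the set of players. Player $i$ has the following data:

- $\Omega_i\subseteq\mathbb R$: his action set, with $\Omega=\prod_i\Omega_i$;
- $J_i:\mathbb R^N\to\mathbb R$: his cost;
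- $A^i=[A^i_1,\dots,A^i_N]\in\mathbb R^{m\times N}$ and $b^i\in\mathbb R^m$: his private constraint.

Let $\mathcal X=\{x\in\mathbb R^N: A^ix=b^i\ \forall i\in V\}$.

**Definition 1.** A point $x^*\in\mathcal X\cap\Omega$ is a GNE if each $x_i^*$ minimizes $J_i(x_i,x^*_{-i})$ over the $x_i\in\Omega_i$ with $A^i(x_i,x^*_{-i})=b^i$.

**Assumption 1.** The communication graph $G_C$ is undirected and connected.

We write $N_i$ for the neighbors of $i$, $d_i=|N_i|$, $D=\mathrm{diag}(d_i)$ and $L$ for the Laplacian. Thus $(Lx)^i=\sum_{j\in N_i}(x^i-x^j)$.

**Assumption 2.** Each $\Omega_i$ is a closed interval, and $\mathcal X\cap\Omega\neq\emptyset$. Each $J_i$ is convex and $C^1$ in $x_i$. The pseudo-gradient $F=(\nabla_iJ_i)_{i\in V}$ is Lipschitz on $\mathbb R^N$.

Both assumptions hold throughout. The map $F$ is *cocoercive* if $(F(x)-F(y))^T(x-y)\ge\sigma_F\|F(x)-F(y)\|^2$ for some $\sigma_F>0$. The costs are *decoupled* if each $F_i$ depends only on $x_i$. Assumption 4 of [1] implies decoupled costs, as one sees by applying it to two families of estimates with the same own actions.

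We use the following matrices:

- $A$: the matrices $A^1,\dots,A^N$ stacked vertically;
- $E=[A_1^1,\dots,A_N^N]$: the players' own columns;
- $C=\sum_iA^i$ and $K=E^TC$.

Note that $\ker A\subseteq\ker C\subseteq\ker K$.

**Definition 2.** Let $\Theta\succ0$ be diagonal. The constraints are *$\Theta$-reciprocal* if
$$\Theta K=(\Theta K)^T\succeq0\quad\text{and}\quad\ker K=\ker A .$$
They are *reciprocal* if this holds with $\Theta=I$.

**Definition 3.** A square matrix $K$ satisfies the *cycle condition* if $K_{ij}K_{ji}\ge0$ for all $i,j$, and
$$K_{i_1i_2}K_{i_2i_3}\cdots K_{i_ni_1}=K_{i_2i_1}K_{i_3i_2}\cdots K_{i_1i_n}$$
for all distinct $i_1,\dots,i_n$ with $n\ge3$.

This is Kolmogorov's criterion. Under it, the ratios $K_{ij}/K_{ji}$ along the edges of a strongly connected component of the digraph of $K$ are positive, with product one around every cycle. Hence there are weights $\theta_i>0$ with $\theta_iK_{ij}=\theta_jK_{ji}$ on that component.

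## III. Distributed Inexact-ADMM Algorithm

Player $i$ keeps an estimate $x^i\in\mathbb R^N$, whose entry $x_i^i=x_i$ is his action, and a multiplier $\lambda^i\in\mathbb R^m$. The parameters are a consensus penalty $c>0$ and proximal penalties $\beta_i>0$. We write $\Delta a(k)=a(k)-a(k-1)$. The following is Algorithm 1 of [1] with its terms regrouped.

---

**Algorithm 1.** Choose $x^i(0)\in\Omega$ and $\lambda^i(0)\in\mathbb R^m$. Set $U^i(0)=0$ and $W^i(0)=0$. For $k=1,2,\dots$, each player $i$ computes:

1. $U^i(k)=U^i(k-1)+c(Lx)^i(k-1)$ and $\tilde U^i=U^i(k)+c(Lx)^i(k-1)$.
2. $W^i(k)=W^i(k-1)+c(L\lambda)^i(k-1)$ and $\tilde W^i=W^i(k)+c(L\lambda)^i(k-1)$.
3. $\tilde\lambda^i=\lambda^i(k-1)+\big(A^ix^i(k-1)-b^i-\tilde W^i\big)/(2cd_i)$.
4. $x_i(k)=\mathrm{proj}_{\Omega_i}\Big[x_i(k-1)-\big(F_i(x^i(k-1))+{A_i^i}^T\tilde\lambda^i+\tilde U_i^i\big)/(\beta_i+2cd_i)\Big]$.
5. $\lambda^i(k)=\tilde\lambda^i+A_i^i\Delta x_i(k)/(2cd_i)$.
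6. $x^i_{-i}(k)=x^i_{-i}(k-1)-\tilde U^i_{-i}/(2cd_i)$.

---

The parameter condition in [1] is a lower bound on each $\beta_i$. We keep this form.

**Definition 4.** Fix $G_C$ and $c$. Algorithm 1 *solves* a game if there is $\bar\beta$ such that, whenever $\min_i\beta_i\ge\bar\beta$, the actions $x(k)$ converge to a GNE from every initial point.

Fix $x^\circ\in\mathcal X$ and define
$$\gamma=2c\sum_id_i,\qquad F_c(x)=F(x)+\gamma^{-1}E^TEx,\qquad M=\mathrm{diag}\Big(\beta_i+\gamma-\frac{\|A_i^i\|^2}{2cd_i}\Big).$$
Let $\xi^i=x^i-x$ and $\bar\lambda=\sum_id_i\lambda^i/\sum_id_i$. We use the running sums
$$p^i(k)=\sum_{l=0}^k\xi^i(l),\qquad q^i(k)=\sum_{l=0}^k\big(\lambda^i(l)-\bar\lambda(l)\big),\qquad y(k)=\sum_{l=0}^k\big(x(l)-x^\circ\big),$$
which vanish at $k=-1$. Finally, put
$$f^i(k)=A^ix^i(k-1)-b^i+A_i^i\Delta x_i(k).$$

**Lemma 1.** (a) The sequences $p$ and $q$ are outputs of exponentially stable linear time-invariant systems with inputs $\Delta x$ and $f$, respectively. These systems depend only on $G_C$ and $c$. They act separately on each coordinate of the actions and of the multipliers.

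(b) With $g=E^T\big(\bar\lambda(0)-\gamma^{-1}Ex(0)\big)$, we have for $k\ge1$
$$M\Delta x(k)+F_c(x(k-1))+g+\gamma^{-1}Ky(k-1)+\nu(k)+r(k)=0.\tag{1}$$
Here $\nu(k)$ lies in the normal cone $\mathcal N_\Omega(x(k))$, and $r(k)=\Delta w(k)+E^Tv(k)+\rho(k-1)$, where
$$\begin{aligned}w_j(k)&=2c\sum_id_i\xi_j^i(k)+{A_j^j}^Tq^j(k),\\ \gamma v(k)&=\sum_iA^ip^i(k-1)+E\Delta x(k),\\ \rho_j(k)&=F_j(x^j(k))-F_j(x(k)).\end{aligned}$$

*Proof.* Step 1 gives $\tilde U=cL(2p(k-1)-p(k-2))$. Step 2 gives the same formula for $\tilde W$, with $q$ in place of $p$. By Step 6, for $i\ne j$,
$$\Delta^2p_j^i(k)+\tfrac1{2d_i}\big(L(2p(k-1)-p(k-2))\big)^i_j=-\Delta x_j(k),$$
while $p_j^j=0$. Steps 3 and 5 give $2cd_i\Delta\lambda^i+\tilde W^i=f^i$. Hence $\gamma\Delta\bar\lambda=\sum_if^i$ and
$$\Delta^2q^i(k)+\tfrac1{2d_i}\big(L(2q(k-1)-q(k-2))\big)^i=\frac{f^i(k)}{2cd_i}-\frac1\gamma\sum_lf^l(k).$$

The first recursion involves $D^{-1}L$ with row and column $j$ deleted. The second involves $D^{-1}L$ on the subspace $\sum_id_iq^i=0$. Both operators are diagonalizable with eigenvalues $\omega\in(0,2]$, because $G_C$ is connected and $L\preceq2D$. The roots of $(\zeta-1)^2+\omega(\zeta-\frac12)$ have modulus $\sqrt{1-\omega/2}<1$. This proves (a).

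Since $\sum_i\tilde U^i=0$, Step 6 yields $\tilde U^j_j=2c\sum_{i\ne j}d_i\Delta x^i_j(k)$. The optimality condition of Step 4 becomes
$$M_{jj}\Delta x_j(k)+2c\sum_id_i\Delta\xi_j^i(k)+F_j(x^j(k-1))+{A_j^j}^T\lambda^j(k)+\nu_j(k)=0.\tag{2}$$
Summing $\gamma\Delta\bar\lambda=\sum_if^i$ over time, we obtain
$$\gamma\bar\lambda(k)=\gamma\bar\lambda(0)+Cy(k-1)+\sum_iA^ip^i(k-1)+E\big(x(k)-x(0)\big).\tag{3}$$
Substituting $\lambda^j=\bar\lambda+\Delta q^j$ and (3) into (2) gives (1). ∎

Equation (1) describes an oscillator with position $y$, mass $M$, damping $F_c$ and stiffness $K/\gamma$. Reciprocity makes the restoring force conservative.

## IV. Convergence Proof

**Theorem 1.** Let $c>0$, and let the constraints be $\Theta$-reciprocal. Assume one of the following:

- **(A)** $\Theta F_c$ is strongly monotone on $\Omega$.
- **(B)** $\Theta=I$, $\Omega$ is compact, $F$ is cocoercive on $\Omega$, and each derivative $G_j=\partial F_j/\partial x_{-j}$ exists and is Lipschitz on $\mathbb R^N$.

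Then Algorithm 1 solves the game. For $\min_i\beta_i\ge\bar\beta$, all estimates $x^i(k)$ converge to one GNE $\hat x$, all $\lambda^i(k)$ converge to one vector $\hat\lambda$, and
$$0\in F(\hat x)+E^T\hat\lambda+\mathcal N_\Omega(\hat x).\tag{4}$$

*Proof.* Equip $\mathbb R^N$ with $\langle a,b\rangle=a^T\Theta b$. Then $S=K/\gamma$ is self-adjoint and positive semi-definite. The normal cones of the box $\Omega$ are unchanged. Write $\|a\|_S^2=\langle Sa,a\rangle$, and likewise for $M$, which is positive definite for large $\beta_i$.

The variational inequality for $\Theta(F_c+g)$ on the polyhedron $\mathcal X\cap\Omega$ has a solution, by strong monotonicity or by compactness [18, Ch. 2]. Since $\mathrm{range}(\Theta K)=(\ker A)^\perp$, there is a pair $(x^*,y^*)$ with
$$x^*\in\mathcal X\cap\Omega,\qquad \nu^*:=-F_c(x^*)-g-Sy^*\in\mathcal N_\Omega(x^*).\tag{5}$$
Take any such pair. Put $z=x-x^*$, $s=y-y^*$ and $\Phi=F_c(x)-F_c(x^*)$. Then $S\Delta s=Sz$, and (1) reads
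$$M\Delta z(k)+\Phi(k-1)+Ss(k-1)+\nu(k)-\nu^*+r(k)=0.\tag{6}$$

There is $\sigma\in(0,1]$, independent of the pair, such that
$$\langle\Phi,z\rangle\ge\sigma\big(\|\Phi\|^2+\|E\Theta z\|^2+\|Az\|^2+\|z\|_S^2\big).\tag{7}$$
In case (A), every term on the right is $O(\|z\|^2)$. In case (B), the left side is at least $\sigma_F\|F(x)-F(x^*)\|^2+\|Ez\|^2/\gamma$. This controls all four terms, because $K=K^T=C^TE$ gives $\ker E\subseteq\ker K=\ker A$.

Define
$$\alpha_T=\sum_{k=1}^T\|\Delta z(k)\|^2,\qquad\delta_T=\sum_{k=0}^{T-1}\langle\Phi(k),z(k)\rangle .$$
Below, $\kappa$ denotes constants independent of $T$, the $\beta_i$, the initial point and the pair. Constants $\kappa_0$ need only be independent of $T$. Sums without limits run over $k=1,\dots,T$. Lemma 1(a) and (7) give
$$\begin{aligned}\sum\big(\|p(k)\|^2+\|\xi(k)\|^2+\|v(k)\|^2+\|\rho(k-1)\|^2\big)&\le\kappa\alpha_T+\kappa_0,\\ \sum\big(\|q(k)\|^2+\|w(k)\|^2+\|r(k)\|^2\big)&\le\kappa(\alpha_T+\delta_T)+\kappa_0.\end{aligned}\tag{8}$$

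Call a sequence $R_T$ *negligible* if, for every $\eta>0$, there are such constants with
$$|R_T|\le\eta\,\delta_T+\kappa\big(\alpha_T+\|z(T)\|^2\big)+\kappa_0 .$$
By Young's inequality, $\sum\langle\Phi(k-1),\Delta z(k)\rangle$ and $\sum\langle r(k),\Delta z(k)\rangle$ are negligible.

*Step 1: $\sum\langle r(k),z(k-1)\rangle$ is negligible.* Summation by parts gives
$$\sum\langle\Delta w(k),z(k-1)\rangle=\langle w(T),z(T)\rangle-\langle w(0),z(0)\rangle-\sum\langle w(k),\Delta z(k)\rangle,$$
which is negligible by (8). The sum $\sum v(k)^TE\Theta z(k-1)$ is negligible by (7) and (8). In case (A), so is $\sum\langle\rho(k-1),z(k-1)\rangle$, because $\sum\|z(k-1)\|^2\le\kappa\delta_T$.

In case (B), we use that the estimation error is the difference of the sequence $p$ controlled in (8). Taylor's formula gives
$$\rho_j(k)=G_j(x(k))\Delta p^j_{-j}(k)+O(\|\xi(k)\|^2).$$
Since $\|z\|\le\operatorname{diam}\Omega$, the remainders contribute at most $\kappa\alpha_T+\kappa_0$. The row vector $a_j(k)=z_j(k)G_j(x(k))$ is bounded and satisfies $\|\Delta a_j\|\le\kappa\|\Delta z\|$. Therefore
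$$\sum_{k=0}^{T-1}a_j(k)\Delta p^j_{-j}(k)=a_j(T-1)p^j_{-j}(T-1)-\sum_{k=1}^{T-1}\Delta a_j(k)\,p^j_{-j}(k-1)$$
is also at most $\kappa\alpha_T+\kappa_0$ in absolute value.

*Step 2: $\sum\langle\nu(k),\Delta z(k)\rangle$ is negligible.* Differencing (6), we obtain for $k\ge2$
$$M\Delta^2z(k)+\Delta\nu(k)=-\psi(k),\qquad\psi(k)=\Delta\Phi(k-1)+Sz(k-1)+\Delta r(k).$$
By the definition of the normal cone,
$$\langle\nu(k-1),\Delta z(k)\rangle\le0\le\langle\nu(k),\Delta z(k)\rangle .$$
Moreover, $\langle M\Delta^2z(k),\Delta z(k)\rangle\ge\frac12\|\Delta z(k)\|_M^2-\frac12\|\Delta z(k-1)\|_M^2$. Multiplying by $\Delta z(k)$ and summing yields
$$0\le\sum_{k=2}^T\langle\nu(k),\Delta z(k)\rangle\le\tfrac12\|\Delta z(1)\|_M^2+\sum_{k=2}^T\|\psi(k)\|\,\|\Delta z(k)\| .$$
By (7) and (8), $\sum_{k=2}^T\|\psi(k)\|^2\le\kappa(\alpha_T+\delta_T)+\kappa_0$. The claim follows.

*Step 3: the energy estimate.* Let $\tau=(1-\sigma)/2$ and $z_\tau(k)=(1-\tau)z(k)+\tau z(k-1)$. Define
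$$\mathcal E(k)=\tfrac12\|z(k)\|_M^2+\tfrac{1-\tau}2\big(\|s(k)\|_S^2-\|z(k)\|_S^2\big)+\tfrac\tau2\|s(k-1)\|_S^2 .$$
Expanding the squares gives
$$\langle M\Delta z(k)+Ss(k-1),z_\tau(k)\rangle=\Delta\mathcal E(k)+\tfrac\sigma2\|\Delta z(k)\|_M^2-\tfrac\sigma2\|z(k-1)\|_S^2 .$$
Multiply (6) by $z_\tau(k)$ and sum. By Steps 1 and 2,
$$\mathcal E(T)+\tfrac\sigma2\sum\|\Delta z(k)\|_M^2+\Big(\delta_T-\tfrac\sigma2\sum\|z(k-1)\|_S^2\Big)+\sum\chi(k)=\mathcal E(0)+R_T,\tag{9}$$
where $R_T$ is negligible and $\chi(k)=\langle\nu(k),z(k)\rangle-\langle\nu^*,z_\tau(k)\rangle\ge0$.

The bracket in (9) is at least $\delta_T/2$ by (7). Take $\eta=1/4$. Choose $\bar\beta$ so large that half of the two $M$-terms absorbs $\kappa(\alpha_T+\|z(T)\|^2)+\|z(T)\|_S^2$. This choice does not depend on the initial point or on the pair.

Then $\alpha_T$, $\delta_T$, $z(T)$, $Ss(T)$ and $\sum\chi(k)$ are bounded. By (7) and (8), the sequences $\Delta x$, $Az$, $p$, $q$, $w$ and $r$ are square-summable, and so tend to zero.

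*Step 4: convergence.* Each sum in $R_T$ is now an absolutely convergent series, up to constants and boundary terms that tend to zero. By (9), $\mathcal E(T)$ converges. Since $Sz\to0$ and $Ss$ is bounded, the quantity
$$\|x(T)-x^*\|_M^2+\|y(T)-y^*\|_S^2\tag{10}$$
converges for every pair satisfying (5).

The bounded sequence $(x(k),Sy(k))$ has a cluster point $(\hat x,S\hat y)$. By (1) and $Az\to0$, the pair $(\hat x,\hat y)$ satisfies (5). For this pair the limit of (10) is zero. Hence $x(k)\to\hat x$, and $Cy(k)$ converges because $\ker C=\ker S$.

By (3), $\bar\lambda(k)$ has a limit $\hat\lambda$. Since $p,q\to0$, all local copies have the same limits, and (2) gives (4). Row $i$ of (4) and the equation $A^i\hat x=b^i$ are the KKT conditions of player $i$'s convex problem. Thus $\hat x$ is a GNE. ∎

## V. Necessity Proof

In this section, $G_C$ and constraint data with $\mathcal X\neq\emptyset$ are fixed.

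**Theorem 2.** Let $c>0$. If the constraints are reciprocal, Algorithm 1 solves every strongly monotone game and every game satisfying (B). Otherwise, it fails to solve some game with $\Omega=\mathbb R^N$ in which all players have the same strongly convex quadratic cost.

**Theorem 3.** Let $K$ be irreducible. Consider the games with decoupled costs in which each $J_i$ is $1$-strongly convex in $x_i$. If the constraints are $\Theta$-reciprocal for some $\Theta$, then for all sufficiently large $c$ Algorithm 1 solves all these games. Otherwise, for every $c>0$, it fails to solve one of them with quadratic costs and $\Omega=\mathbb R^N$.

For the next result, let $m=N$ and $\Omega_i=[-1,1]$. Suppose that the only nonzero row of $A^ix=b^i$ is row $i$, and that it reads
$$x_i-\sum_{j\ne i}P_{ij}x_j=b_i,\qquad\text{where }\ \sum_{j\ne i}|P_{ij}|+|b_i|<1.\tag{11}$$
Set $P_{ii}=0$. Then $E=I$ and $K=I-P$. Each player has a feasible action for every $x_{-i}\in\Omega_{-i}$, as required in [1]. The set $\mathcal X$ is a single interior point $x^\circ$ of $\Omega$, which is the unique GNE.

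**Theorem 4.** Let the constraints be as in (11), and let $c>0$.

1. Algorithm 1 solves every game with decoupled costs if and only if $P$ satisfies the cycle condition.
2. Algorithm 1 solves every game with monotone $F$ if and only if $P=P^T$.

### A. Unstable modes

Let $F(x)=Hx+h$ with $H=H^T\succeq I$. This is the game with common cost $\frac12x^THx+h^Tx$, and it is decoupled if $H$ is diagonal. Start Algorithm 1 from $x^i(0)=0$ and $\lambda^i(0)=\lambda_0$ for all $i$.

Suppose that $x(k)$ is bounded and that $\nu(k)=0$ for large $k$. For $|\zeta|>1$, let $\mathbf x(\zeta)=\sum_{k\ge1}x(k)\zeta^{-k}$, and define $\boldsymbol\nu(\zeta)$ likewise. Transforming (1) and multiplying by $\gamma(\zeta-1)$, we obtain
$$Q(\zeta)\mathbf x(\zeta)+\gamma E^T\lambda_0+\gamma(\zeta-1)\boldsymbol\nu(\zeta)=\phi(\zeta).\tag{12}$$
The function $\phi$ collects the contributions of $h$, $x^\circ$ and the $b^i$, and does not depend on $\lambda_0$. With $\Gamma=\gamma H+E^TE$,
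$$Q(\zeta)=\gamma\frac{(\zeta-1)^2}{\zeta}M+K+(\zeta-1)\Gamma+(\zeta-1)^2R(\zeta).\tag{13}$$
Here $R$ is rational, independent of the $\beta_i$, and has no poles in $|\zeta|\ge1$. Indeed, by Lemma 1, the transfer function from $x$ to each of $\Delta w$, $v$ and $\rho$ is stable and contains a factor $\zeta-1$.

Let $Z\succ0$ be diagonal. For small $\varepsilon>0$, choose the $\beta_i$ so that
$$\gamma M=\varepsilon^{-2}Z^{-1}.\tag{14}$$
Then every $\beta_i\to\infty$ as $\varepsilon\to0$.

If $\mu>0$ is a simple eigenvalue of $ZK$, take real eigenvectors with
$$ZKu=\mu u,\qquad ZK^T\ell=\mu\ell,\qquad\ell^TKu>0.\tag{15}$$
The sign can be arranged because $Z^{-1}\ell$ is a left eigenvector of $ZK$, so that $\ell^TKu=\mu\,\ell^TZ^{-1}u\ne0$.

**Lemma 2.** Suppose that $ZK$ has either

- (a) an eigenvalue $\mu\notin[0,\infty)$, or
- (b) a simple eigenvalue $\mu>0$ with $\ell^T\Gamma u<0$.

Then for all small $\varepsilon>0$ there are $\zeta_\varepsilon\in\mathbb C$ and $\ell_\varepsilon\in\mathbb C^N$ with
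$$|\zeta_\varepsilon|>1,\qquad\ell_\varepsilon^TQ(\zeta_\varepsilon)=0,\qquad E\ell_\varepsilon\ne0 .$$
If $\mu$ is simple, they can be chosen analytic near $\varepsilon=0$, with $\zeta_0=1$ and $\ell_0\ne0$.

*Proof.* By (13) and (14),
$$Q(e^{\varepsilon t})=t^2Z^{-1}+K+\varepsilon t\,\Gamma+O(\varepsilon^2),$$
and this matrix is analytic in $(\varepsilon,t)$ for bounded $t$ and small $\varepsilon$.

In case (a), its determinant at $\varepsilon=0$ has a root $t_0$ with $t_0^2=-\mu$ and $\operatorname{Re}t_0>0$. By Rouché's theorem, there are roots $t_\varepsilon\to t_0$.

In case (b), $t_0=\mathrm i\sqrt\mu$ is a simple root. Differentiate the equation for the right null vector and multiply by $\ell^T$. This gives
$$t_\varepsilon=\mathrm i\sqrt\mu-\varepsilon\,\frac{\ell^T\Gamma u}{2\,\ell^TZ^{-1}u}+O(\varepsilon^2).$$

In both cases $\operatorname{Re}t_\varepsilon>0$, and we take $\zeta_\varepsilon=e^{\varepsilon t_\varepsilon}$. Every limit $\ell_0$ of unit left null vectors satisfies $(E\ell_0)^TC=\mu\ell_0^TZ^{-1}\ne0$. Hence $E\ell_\varepsilon\neq0$ for small $\varepsilon$. Analyticity at a simple root follows from the implicit function theorem. ∎

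Evaluating (12) at $\zeta_\varepsilon$ gives
$$\ell_\varepsilon^T\big(E^T\lambda_0+(\zeta_\varepsilon-1)\boldsymbol\nu(\zeta_\varepsilon)\big)=\gamma^{-1}\ell_\varepsilon^T\phi(\zeta_\varepsilon).\tag{16}$$
If $\Omega=\mathbb R^N$, then $\nu=0$, and (16) confines $\lambda_0$ to a proper affine subspace. For every other $\lambda_0$ the actions are unbounded.

Consider the following properties of $K$, each required for all diagonal $Z\succ0$:

- **(S0)** The spectrum of $ZK$ lies in $[0,\infty)$.
- **(S1)** (S0) holds, and $\ell_ju_j\ge0$ for all $j$ and every simple positive eigenvalue.
- **(S2)** (S0) holds, and $\ell$ is a multiple of $u$ for every simple positive eigenvalue.

The multiple in (S2) is positive by (15). Hence (S2) implies (S1).

If (S0) fails, Lemma 2(a) applies with any $H$. If $\ell_ju_j<0$, Lemma 2(b) applies with the diagonal matrix $H=I+te_je_j^T$ for large $t$. If $\ell$ and $u$ are independent, it applies with $H=I+taa^T$ for large $t$, where $(a^T\ell)(a^Tu)<0$. Thus the failure of (S2) gives an unstable quadratic game, and the failure of (S1) gives a decoupled one.

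### B. From the spectrum to reciprocity

**Lemma 3.** (a) Property (S1) implies the cycle condition.

(b) Property (S2) and $\ker K=\ker A$ imply $K=K^T$.

*Proof.* By continuity, (S0) extends to diagonal $Z\succeq0$. Every principal submatrix of $K$ therefore has nonnegative spectrum, also after positive scaling of its rows.

Suppose that $Z\succeq0$, that $\mu>0$ is a simple eigenvalue of $ZK$, and that (15) holds. For $Z+\eta I$, the eigenvalue stays simple and positive, and the eigenvectors vary continuously. They satisfy
$$\mu^2\ell_ju_j=(Z_{jj}+\eta)^2(Ku)_j(K^T\ell)_j .$$
Letting $\eta\downarrow0$, we obtain from (S1)
$$(Ku)_j\,(K^T\ell)_j\ge0\qquad\forall j\in V.\tag{17}$$
In the same way, (S2) gives
$$Ku=K^Tu.\tag{18}$$

(a) If $K_{ii}>0$, apply (17) with $Z=e_ie_i^T$ and $u=\ell=e_i$. This gives $K_{ij}K_{ji}\ge0$ for all $j$. If $K_{ii}=K_{jj}=0$, both eigenvalues of that $2\times2$ submatrix vanish, so $K_{ij}K_{ji}=0$. Since principal minors are nonnegative,
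$$0\le K_{ij}K_{ji}\le K_{ii}K_{jj}.\tag{19}$$

Suppose that the cycle condition fails. Take a shortest cycle $1,\dots,n$ whose forward and backward products $\pi_+$ and $\pi_-$ differ. Since $\pi_+\pi_-\ge0$, we may orient it so that $|\pi_+|>|\pi_-|$.

*The cycle has no chord.* Suppose $K_{ij}\ne0$ for two vertices that are not adjacent on it. This edge closes a shorter cycle with nonzero forward product, so $K_{ji}\ne0$ by minimality. Multiplying the identities for the two shorter cycles gives $\pi_+=\pi_-$, a contradiction.

*Its diagonal entries are positive.* Suppose, after rotating the labels, that $K_{nn}=0$. Then $K_{n,n-1}=K_{1n}=0$ by (19), so the submatrix of the cycle has determinant $\pm\pi_+\neq0$. Multiplying row $n$ by a large number makes the determinant unbounded and leaves the trace fixed. This is impossible with a nonnegative spectrum.

Let $I_0=\{1,\dots,n-1\}$. Define $\theta_{n-1}=1$ and $\theta_i=\theta_{i+1}K_{i+1,i}/K_{i,i+1}\ge0$. Then $\theta_iK_{ij}=\theta_jK_{ji}$ on $I_0$. Call a vector $u$ supported on $I_0$ *admissible* if $u_i(Ku)_i>0$ for all $i\in I_0$.

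For admissible $u$, put $Z_{ii}=u_i/(Ku)_i$ and $\ell_i=\theta_iu_i$ on $I_0$, and zero elsewhere. Then (15) holds with $\mu=1$. The eigenspace is one-dimensional, since the submatrix on $I_0$ is tridiagonal with nonzero superdiagonal. The left eigenvector $K^T\ell$ is not orthogonal to $u$, so the eigenvalue is simple. Thus (17) with $j=n$ gives
$$\big(K_{n1}u_1+K_{n,n-1}u_{n-1}\big)\big(\theta_1K_{1n}u_1+K_{n-1,n}u_{n-1}\big)\ge0.\tag{20}$$
We construct an admissible vector that violates (20).

*Case $n\ge4$.* The two linear forms in (20) have determinant
$$\frac{\pi_+-\pi_-}{K_{12}\cdots K_{n-2,n-1}}\ne0 .$$
Choose nonzero $u_1$ and $u_{n-1}$ that make their product negative, and set the other entries to zero. Vertices $1$ and $n-1$ are not adjacent, so $u_i(Ku)_i>0$ at both.

Now fill in the remaining $i\in I_0$ one at a time. Give $u_i$ a small nonzero value whose product with the current $(Ku)_i$ is nonnegative. Afterwards $u_i(Ku)_i\ge K_{ii}u_i^2>0$, and the earlier strict inequalities persist. The resulting vector is admissible and violates (20).

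*Case $n=3$.* Positive row scaling preserves (S1) and multiplies $\pi_+$ and $\pi_-$ by the same factor. We may thus assume $K_{11}=K_{22}=K_{33}=1$. Put
$$a=K_{12}K_{21},\qquad a'=K_{23}K_{32},\qquad a''=K_{31}K_{13}.$$
These numbers lie in $[0,1]$, and $aa'a''=\pi_+\pi_-$. Rotate the labels so that $a$ is the smallest.

The vector with $u_1=1$ and $u_2=-t/K_{12}$ is admissible if $t<0$ or $a<t<1$. For this vector, the left side of (20) equals
$$\frac{(\pi_+-a't)(t_0-t)}{K_{12}^2},\qquad t_0=\frac{aa''}{\pi_+}.\tag{21}$$
Note that $a't_0=\pi_-$. If $\pi_+<0$, then $t_0\le0$ and $\pi_+-\pi_-<0$. Hence (21) is negative for $t$ slightly below $t_0$.

Suppose $\pi_+>0$. Then $a<1$. Otherwise $a=a'=a''=1$, and all principal $2\times2$ minors vanish. A nonnegative spectrum then forces the determinant $\pi_++\pi_--2$ to vanish, although $\pi_+\pi_-=1$ and $\pi_+\ne\pi_-$.

Both $aa'$ and $aa''$ are at most $\sqrt{aa'a''}<\pi_+$. Hence $t_1=\max(a,t_0)$ satisfies $t_1<1$ and $a't_1<\pi_+$. Any $t$ slightly above $t_1$ gives an admissible vector and makes (21) negative. This proves (a).

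(b) By (18), row $i$ of $K$ equals column $i$ whenever $K_{ii}>0$. Suppose $K_{ij}\ne K_{ji}$. Then $K_{ii}=K_{jj}=0$, and by (19) we may assume $K_{ij}\ne0=K_{ji}$.

Row $i$ of $K$ is nonzero, so $A_i^i\ne0$. Hence $e_i\notin\ker A=\ker K$, and $K_{li}\ne0$ for some $l\ne i$. By (19), $K_{il}=0$. Thus every one-way edge is preceded by another. Repeating the argument produces a cycle of one-way edges, which contradicts (a). ∎

### C. Proofs of the theorems

*Proof of Theorems 2 and 3.* Sufficiency follows from Theorem 1. In Theorem 3, condition (A) holds as soon as $\gamma>\|\Theta^{1/2}E^TE\,\Theta^{-1/2}\|$.

For necessity, let $\Omega=\mathbb R^N$. First suppose $\ker K\ne\ker A$. Take $H=I$ and the zero initial point. If $x(k)\to\hat x\in\mathcal X$, then $r(k)\to0$ by Lemma 1, and (1) gives
$$-h\in(I+\gamma^{-1}E^TE)\mathcal X+\operatorname{range}K .$$
This affine space has dimension at most $N-\operatorname{rank}A+\operatorname{rank}K<N$. Choosing $-h$ outside it gives a game on which the algorithm fails for every choice of the $\beta_i$.

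Now suppose $\ker K=\ker A$. If all games with a common strongly convex quadratic cost are solved, then (S2) holds by Section V-A. Lemma 3(b) gives $K=K^T$, and (S0) gives $K\succeq0$.

If all quadratic games of Theorem 3 are solved, then (S1) holds. By Lemma 3(a) and irreducibility, $\Theta K$ is symmetric for some diagonal $\Theta\succ0$. It is positive semi-definite by (S0) with $Z=\Theta$. ∎

*Proof of Theorem 4. Sufficiency.* Since $\|P\|_\infty<1$, the eigenvalues of every principal submatrix of $K$ have positive real parts. If $P=P^T$, the constraints are therefore reciprocal. For monotone $F$, the map $F_c=F+I/\gamma$ is strongly monotone, so Theorem 1 applies.

Now let the costs be decoupled, and let $P$, and hence $K$, satisfy the cycle condition. Order the strongly connected components so that $K$ is block lower triangular. On each component $B$ there is a diagonal $\Theta_B\succ0$ with $\Theta_BK_{BB}$ symmetric and positive definite. The restriction of $F_c$ to $B$, multiplied by $\Theta_B$, is strongly monotone.

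In (5) take $x^*=x^\circ$ and $\nu^*=0$. We show by induction over the components that $z_B$ and $s_B$ are square-summable.

Here $\rho=0$. By Lemma 1 and the form of the $A^i$, the remainder $r_j$ is driven only by the actions $x_l$ with $K_{jl}\ne0$. Thus (8) holds on $B$, with $\alpha_T$ and $\delta_T$ computed on $B$ and the earlier components absorbed into $\kappa_0$. The rows $B$ of (6) contain one extra term, formed from the earlier components of $s$. It is square-summable, and is treated like $\rho$ in case (A).

Steps 1–3 of Theorem 1 now show that $z_B$ and $r_B$ are square-summable. The threshold $\bar\beta$ does not depend on $\kappa_0$. Since $x^\circ$ is interior, $\nu_B(k)=0$ for large $k$. Then (6) and the invertibility of $K_{BB}$ show that $s_B$ is square-summable. This completes the induction.

*Necessity.* If the stated condition fails, Lemma 3 shows that (S1) or (S2), respectively, fails. Section V-A then provides a quadratic game of the required class and a matrix $Z$ to which Lemma 2 applies.

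We may assume that $ZK$ has simple spectrum. Indeed, the hypotheses of Lemma 2 are open in $Z$. The discriminant of the characteristic polynomial is a nonzero polynomial in $Z$, since the Gershgorin discs of $ZK$ are disjoint when the $Z_{ii}$ decrease rapidly. Thus $\zeta_\varepsilon$ and $\ell_\varepsilon$ are analytic on some interval $[0,\varepsilon_0)$.

It remains to show that the projections cannot restore convergence. Suppose $x(k)\to x^\circ$. Then the actions are interior after some time $k_0$, so (16) holds. Record, for each $j$ and each $k\le k_0$, whether $x_j(k)$ is $-1$, $1$ or interior. There are countably many such finite patterns.

Fix a pattern, and replace each projection by the corresponding constant or by the identity. Then $\nu(k)$ is affine in $\lambda_0$, with a linear part $Y_k(\varepsilon)$ that is analytic on $(0,\varepsilon_0)$.

By induction on $k\le k_0$ in Algorithm 1, the linear part of $x(k)$ is $O(\varepsilon^2)$ as $\varepsilon\to0$. The linear parts of the estimates, the multipliers, $U$ and $W$ are $O(1)$. Since $M=O(\varepsilon^{-2})$, equation (2) shows that $Y_k(\varepsilon)=O(1)$.

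The coefficient of $\lambda_0$ in (16) is
$$\ell_\varepsilon^T\Big(I+(\zeta_\varepsilon-1)\sum_{k=1}^{k_0}Y_k(\varepsilon)\zeta_\varepsilon^{-k}\Big).$$
It is analytic and tends to $\ell_0^T\ne0$, so it vanishes for at most countably many $\varepsilon$. Discard these values for all patterns. For each remaining $\varepsilon$, convergence to $x^\circ$ confines $\lambda_0$ to a countable union of proper affine subspaces. Hence the algorithm fails for almost every $\lambda_0$, with arbitrarily large $\min_i\beta_i$. ∎

## VI. Examples

*1) Shared and partly known constraints.* Consider one system $A_0x=b_0$. Suppose that row $l$ is known to a nonempty set $V_l$ of players, which includes every player who appears in it. The others use a zero row. Then
$$E=A_0,\qquad K=A_0^T\mathrm{diag}(|V_l|)A_0,$$
so the constraints are reciprocal. By (4), the limit in Theorem 1 is a variational GNE.

More generally, reciprocity holds if $\ker C=\ker A$ and $E=BC$ for a single symmetric matrix $B\succ0$. This may be compared with the player-dependent matrices $B^i$ in Assumption 1 of [1].

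*2) The kernel condition.* Let $N=2$, $m=1$, $\Omega_i=[-1,1]$ and $J_i=x_i^2/2$. The private constraints are $x_1=\frac12$ and $x_2=-\frac12$. All four assumptions of [1] hold, with $B^i=1$. However, $K$ has rank one and $A$ has rank two.

By (1), convergence to the unique GNE would require $(\frac12,-\frac12)\in\operatorname{range}E^T=\mathbb R\,(1,1)$. So the algorithm fails for all parameters, and Theorem 1 of [1] needs an additional hypothesis.

*3) A directed cycle.* Let three players on a complete graph have the constraints $x_i=\frac12x_{i+1}$, with indices modulo three, written as in (11). Take $J_i=x_i^2/2$. Assumptions 2–4 of [1] and the kernel condition hold.

The matrix $K$ has simple spectrum and two non-real eigenvalues, so the proof of Theorem 4 applies with $Z=I$. For every large common penalty outside a countable set, and almost every $\lambda_0$, the actions do not converge to the GNE.

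*4) Failure caused by strong convexity.* In (11), take $b=0$ and
$$I-P=\begin{pmatrix}1&1/4&0\\1/4&1&1/4\\1/16&1/4&1\end{pmatrix}.$$
All minors of $ZK$ are nonnegative for diagonal $Z\succ0$. Such matrices have nonnegative real eigenvalues [19], so (S0) holds and Lemma 2(a) never applies. The cycle condition nevertheless fails. The unstable game comes from Lemma 2(b), by making one player's cost sufficiently strongly convex.

## VII. Conclusions

Whether the inexact ADMM of [1] solves all strongly monotone games does not depend on the communication graph or on the consensus penalty. It depends only on the reciprocity of the private constraints, which also suffices for smooth cocoercive games on compact sets. In the settings of Theorems 3 and 4, decoupled costs relax symmetry to reversibility.

The negative results concern a guarantee for all large, independently chosen proximal penalties. They do not exclude convergence for parameters tuned to a particular game. For decoupled costs and reducible $K$, the classification outside the form (11) remains open.
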